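# Hierarchical Average-Reward Planning Is Tractable Exactly for Linearly-solvable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of Markov decision processes can be solved efficiently from a hierarchical description in the average-reward setting. A class is given by any finite family of convex control costs. A hierarchy may reuse subtasks with any number of exits at any depth, so it can have exponentially many states. Suppose the family consists of Linearly-solvable Markov Decision Processes (LMDPs) with a common temperature, possibly zero or infinite. Then the optimal gain and a globally $\epsilon$-optimal policy can be computed in time polynomial in the description and in $\log(1/\epsilon)$. For every other family, both problems are #P-hard. The hard cases include Tsallis regularization, the reverse Kullback-Leibler divergence, and even LMDPs with two different temperatures. The proof rests on a characterization of LMDPs that needs no smoothness assumption.

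## 1 Introduction

Hierarchical reinforcement learning (RL) describes a large task through subtasks that occur many times [5, 24]. When subtasks are themselves built from subtasks, the description can be exponentially smaller than the state space. One would like the cost of finding an optimal policy to shrink with it. The difficulty is that optimal behavior inside a subtask depends on the values of its exits, and these differ from one occurrence to the next.

Linearly-solvable Markov Decision Processes (LMDPs) [25] avoid this difficulty through compositionality: one base solution per exit determines the solution for all exit values [26]. Infante, Jonsson and Gómez use this property to represent the globally optimal value function of a two-level hierarchy, first for episodic tasks [11] and then for average-reward tasks [12]. They prove that their planning algorithm converges, and observe large speedups with an online variant.

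Their work raises two questions. Does the decomposition give an efficient algorithm at arbitrary depth, where values can be doubly exponentially small and every subtask depends on the unknown gain? More importantly, is the restriction to LMDPs necessary? Their composition formula fails for other control costs, but some other representation or algorithm might replace it.

We answer both questions, for arbitrary convex control costs. Our contributions are the following:

- A polynomial-time algorithm for hierarchical average-reward LMDPs of any depth. The bound counts bit operations and requires no assumption on mixing or recurrence.
- A characterization of LMDPs by the absence of a small decision problem that we call a *valve*.
- A proof that any valve makes hierarchical planning #P-hard. Under the Strong Exponential Time Hypothesis (SETH), the hierarchy then cannot save even a fixed power of the number of states.

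Together these results form a dichotomy: unless $\mathrm{FP}=\#\mathrm{P}$, hierarchical planning takes polynomial time for LMDPs and their two limiting cases, and for nothing else. We know of no earlier classification of this kind.

## 2 Related work

Jonsson and Gómez [13] and Saxe et al. [22] build multi-level hierarchies of LMDPs, without a general guarantee of global optimality. The closest work is that of Infante et al. [11, 12]. We take from it the base LMDPs and the binary search on the gain. Their framework has two levels, stores a value for every exit state of the flat problem, and comes with no bound on the running time.

For ordinary MDPs, Hauskrecht et al. [9] and Parr [19] store many policies per subtask in order to cover the possible exit values. Wen et al. [30] obtain efficient planning when few exit profiles suffice. Junges and Spaan [14] assume that locally optimal policies are globally optimal. Watanabe et al. [29] remove this assumption by keeping the outcomes of all relevant memoryless policies. Our lower bound shows that some such assumption or cost is unavoidable, whichever other regularizer is used. Average-reward learning with a given set of options is analyzed by Wan et al. [28] and Saha et al. [21], with tables indexed by flat states.

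Our hierarchies follow the hierarchical state machines of Alur and Yannakakis [2]. Storing a truth assignment on the stack is a familiar device in lower bounds for such machines. The two limits of LMDPs have been studied in that literature. Chatterjee and Velner [3] treat deterministic mean-payoff problems on pushdown graphs. Etessami and Yannakakis [6] solve hierarchical Markov chains with polynomially many operations on exponentially long numbers. Our algorithm uses classical state elimination [17], and in one case its subtraction-free form [8].

The log-sum-exp function has classical characterizations through bisymmetry [1], the choice axiom [18] and time consistency [15]. Our characterization is in the same spirit, and also reduces to a classical functional equation. What is new is that every violation of it can be turned into a hard planning problem. Classifying problems by their permitted local components follows the dichotomy theorems for satisfiability [4, 23].

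## 3 Background

We write $\Delta_k$ for the probability simplex in $\mathbb R^k$, $e_j$ for the $j$-th unit vector and $\mathbf 1$ for the vector of ones.

### 3.1 Control models

A *control model* of arity $k$ is a lower semicontinuous convex function $c:\Delta_k\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. A state with this model has $k$ outgoing transitions, with rewards $r\in\mathbb R^k$. The agent chooses an action $q\in\Delta_k$ of finite cost, receives $q\cdot r-c(q)$, and follows transition $j$ with probability $q_j$. The *Bellman operator* of the model is

$$\Phi(v)=\max_{q\in\Delta_k}\{q\cdot v-c(q)\},\qquad v\in\mathbb R^k .$$

It determines $c$ by convex duality. It is convex and monotone, and $\Phi(v+t\mathbf 1)=\Phi(v)+t$. Hence it is 1-Lipschitz in the max norm, and its subgradients are probability vectors.

This covers ordinary MDPs, for which $\Phi$ is a maximum of finitely many affine functions. It also covers regularized MDPs [7], including those with Tsallis entropy [16].

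We use three standard facts about finite convex functions [20, §§24–25]. They are differentiable almost everywhere. Their subdifferential is upper semicontinuous. In one variable, the right derivative is nondecreasing and right-continuous, and the function is differentiable wherever the right derivative is continuous.

### 3.2 Linearly-solvable Markov Decision Processes

In an LMDP the cost is $c(q)=\frac1\eta\mathrm{KL}(q\,\|\,p)$, where $p$ is the passive dynamics and $1/\eta$ is the temperature. The next definition also allows an additive constant and the two limits of $\eta$.

**Definition 1.** A family $\mathcal F$ of control models is *linearly solvable* if there is a single $\eta\in[0,\infty]$ such that every operator of $\mathcal F$ has the form

$$\Phi(v)=\begin{cases}\frac1\eta\log\sum_{j\in J}e^{\eta(v_j+a_j)} & \text{if } 0<\eta<\infty,\\[2pt] \max_{j\in J}\,(v_j+a_j) & \text{if } \eta=\infty,\\[2pt] p\cdot v+a & \text{if } \eta=0 .\end{cases}$$

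The nonempty set $J$, the real numbers $a_j,a$ and the distribution $p$ may depend on the operator.

The case $\eta=\infty$ is deterministic control, and $\eta=0$ is a Markov chain with no control. Every family is allowed to use *deterministic moves* ($k=1$, $c=0$), which fit Definition 1 for all $\eta$.

**Assumption 1.** The family $\mathcal F$ is finite. Its operators can be evaluated at a rational point to $b$ bits in time polynomial in $b$ and in the length of the point. If $\mathcal F$ is linearly solvable, its parameters can be computed to $b$ bits in time polynomial in $b$.

## 4 Hierarchical Average-Reward MDPs

### 4.1 Hierarchical decomposition

A *hierarchy* $\mathcal H$ over $\mathcal F$ is a list of subtasks $\mathcal L_1,\dots,\mathcal L_C$. Subtask $\mathcal L_i$ has the following components:

- A finite set of states $\mathcal S_i$ and a finite set of exits $\mathcal T_i$.
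- A finite set of *boxes*. A box $b$ is an occurrence of an earlier subtask $\mathcal L_{i(b)}$, $i(b)<i$, with a wiring map $\omega_b:\mathcal T_{i(b)}\to\mathcal S_i$.
- For each state $s$, a control model $c_s$, and for each of its transitions $j$, a rational reward $r(s,j)$ and a target. A target is a state in $\mathcal S_i$, an exit in $\mathcal T_i$, or a pair $(b,s')$ of a box and a state $s'\in\mathcal S_{i(b)}$.

The *root* $\mathcal L_C$ has no exits and has an initial state $x_0$. We write $|\mathcal H|$ for the length of this description in bits.

A *flat state* $x=\beta s$ consists of a sequence $\beta$ of nested boxes, starting in the root, and a state $s$ of the innermost subtask. We call $\beta$ a *copy* of that subtask and $s$ the *label* of $x$. The successor $x^j$ under transition $j$ is $\beta s'$ if the target is a state $s'$, and $\beta b s'$ if the target is $(b,s')$. If the target is an exit $\tau$ and $\beta=\beta'b$, the successor is $\beta'\omega_b(\tau)$. The set $\mathcal X$ of flat states can be exponentially large in $|\mathcal H|$.

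The decomposition of [12] is the two-level case. The root holds the exit states and has one box per partition, and there is one further subtask per equivalence class. An exit state then has a duplicate inside its box, which does not affect the gain.

The *gain* of a policy is

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\Big[\sum_{t<T}\big(q_t\cdot r(s_t,\cdot)-c_{s_t}(q_t)\big)\Big],$$

where the process starts in $x_0$, and $s_t$ and $q_t$ are the label and action at time $t$. The optimal gain $\rho$ is the supremum over all policies of the flat problem. A policy is *$\epsilon$-optimal* if its gain is at least $\rho-\epsilon$.

We use two elementary properties.

**(P1)** Changing the one-step reward of every action by at most $\epsilon$ changes the gain of every policy by at most $\epsilon$.

**(P2)** Suppose a policy stays in a set $Y\subseteq\mathcal X$, and let $v:Y\to\mathbb R$. If every action $q$ that it takes at a state $x=\beta s$ satisfies

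$$\sum_jq_j\big(r(s,j)+v(x^j)\big)-c_s(q)\ \ge\ g+v(x),$$

then its gain is at least $g$. The same holds with both inequalities reversed. This follows by summing over time.

### 4.2 The dichotomy

**Theorem 1.** *Let $\mathcal F$ satisfy Assumption 1. The input is a hierarchy $\mathcal H$ over $\mathcal F$ and an accuracy $\epsilon\in(0,1)$ written in binary.*

*(a) If $\mathcal F$ is linearly solvable, then $\rho$ can be computed to within $\epsilon$ in time polynomial in $|\mathcal H|$ and $\log(1/\epsilon)$. There is also an $\epsilon$-optimal stationary policy whose action at any given flat state can be computed within this bound. Both statements remain true if $\eta$ and the passive dynamics are rational numbers in the input.*

*(b) Otherwise, computing $\rho$ to within $\epsilon$ is #P-hard under polynomial-time Turing reductions. So is computing, to within $\epsilon$, the action at $x_0$ of an $\epsilon$-optimal stationary policy. This holds even when the rewards are bounded by a constant and every policy returns to $x_0$ after the same polynomial number of steps.*

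The hard instances are therefore unichain and, on their reachable states, communicating, as assumed in [12]. Part (b) applies, for example, to the single binary model $c(q)=q_1^2+q_2^2$. It also applies to the binary model $c(q)=\mathrm{KL}((\frac12,\frac12)\,\|\,q)$, and to LMDPs extended with an uncontrollable fair coin.

Section 5 proves part (a). Sections 6 and 7 prove part (b).

## 5 Algorithm

We first treat $0<\eta<\infty$. Delete the transitions outside $J$, absorb the constants $a_j$ into the rewards, and multiply rewards and costs by $\eta$. Every state now has cost $c(q)=\sum_jq_j\log q_j$. By (P1) we may round the rewards to rationals. Let the integer $R$ bound their absolute values, let $k$ bound the arities, and let $\epsilon\le1$ be the accuracy on the new scale.

Call a state *live* if it is the label of a flat state reachable from $x_0$. Live states can be found in polynomial time. Going up the hierarchy, graph search determines which exits each state can reach. The live states are then those reachable from $x_0$ using local transitions, entries into boxes, and complete passages through boxes. We delete the outgoing transitions of all other states.

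### 5.1 Solving the subtasks

Given a gain estimate $\hat\rho$, transition $j$ of state $s$ has *weight* $w(s,j)=e^{r(s,j)-\hat\rho}$. The weight of a path is the product of the weights of its transitions. For a function $z$ on flat states, let $(Wz)(x)=\sum_jw(s,j)z(x^j)$.

Let $z_i^\tau(s)$ be the total weight of the paths that start at $s$ in a copy of $\mathcal L_i$ and end on first leaving that copy, through $\tau$. These are the values of the base LMDPs of [12]. We compute them for $i=1,\dots,C$. For $s\in\mathcal S_i$ and $y\in\mathcal S_i\cup\mathcal T_i$, initialize

$$A_i(s,y)=\sum_{j\text{ with target }y}w(s,j)+\sum_{j\text{ with target }(b,s')}w(s,j)\sum_{\tau:\,\omega_b(\tau)=y}z_{i(b)}^\tau(s').$$

Then process the states $s\in\mathcal S_i$ in a fixed order. The *pivot* of $s$ is the current entry $f_s=A_i(s,s)$. If $f_s<1$, update all entries simultaneously by

$$A_i(y,y')\leftarrow A_i(y,y')+A_i(y,s)\,\frac1{1-f_s}\,A_i(s,y').\tag{1}$$

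Splitting paths at their visits to $s$ shows the usual invariant. The entry $A_i(y,y')$ is the total weight of the nonempty paths from $y$ to $y'$ whose intermediate states are processed states of this copy or lie inside its boxes. At the end, $z_i^\tau(s)=A_i(s,\tau)$.

In particular, $f_s$ is the total weight of a fixed set of first-return loops at $s$. This defines $f_s(\hat\rho)\in[0,\infty]$ for every $\hat\rho$, and the elimination computes it whenever all earlier pivots are below 1. Let $f(\hat\rho)=\max_sf_s(\hat\rho)$, the maximum over the states of all subtasks.

**Lemma 2.** *If $f(\hat\rho)<1$, then the paths starting at any reachable flat state have finite total weight, and $\rho\le\hat\rho$.*

*Proof.* Apply (1) to the flat matrix $W$ on the reachable states. Process them in the order of their labels, breaking ties arbitrarily. A loop at $\beta s$ through earlier states cannot leave the copy $\beta$, since the first state outside it has a later label. Inside $\beta$, the earlier states are those in boxes and those processed before $s$. The pivot of $\beta s$ is therefore $f_s<1$, and all path sums are finite.

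Let $Z(x)$ be the total weight of all paths from $x$, including the empty path. Then $Z=1+WZ\ge WZ$. Taking logarithms, the reversed inequality of (P2) holds for every action, with $v=\log Z$ and $g=\hat\rho$. ∎

### 5.2 Composing a policy

We choose the reference state adaptively, as one whose pivot is close to 1. Suppose that $f(\hat\rho)<1$ and $f_{s^*}(\hat\rho)\ge e^{-\epsilon}$. For reachable $x$, let $z(x)$ be the total weight of the paths, possibly empty, that lead from $x$ to any flat state with label $s^*$. Where $z(x)>0$, define

$$\pi(j\mid x)=\frac{w(s,j)\,z(x^j)}{(Wz)(x)}.\tag{2}$$

**Lemma 3.** *Every stationary policy whose action satisfies $q\le e^{\epsilon}\pi(\cdot\mid x)$ at each such $x$ has gain at least $\hat\rho-2\epsilon$.*

*Proof.* If the label of $x$ is not $s^*$, then $(Wz)(x)=z(x)$. If it is $s^*$, prefixing a first-return loop to a path gives $(Wz)(x)\ge f_{s^*}z(x)$. Thus $Wz\ge e^{-\epsilon}z$, and (2) is well defined.

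The state $s^*$ is live because its pivot is positive, so $z(x_0)>0$. The policy stays in $\{z>0\}$. With $v=\log z$, the left side of (P2) equals

$$\hat\rho+\log (Wz)(x)-\mathrm{KL}\big(q\,\|\,\pi(\cdot\mid x)\big)\ \ge\ \hat\rho-2\epsilon+v(x).\qquad∎$$

The function $z$ has a compact representation. Let $z_i^*(s)$ be the total weight of the paths from $s$ that end at label $s^*$ without leaving the current copy of $\mathcal L_i$. Split such a path at its last state outside the boxes. With $A_i$ the final matrix restricted to $\mathcal S_i\times\mathcal S_i$, this gives

$$z_i^*=(I+A_i)\,d_i,\qquad d_i(s)=\mathbb I\{s=s^*\}+\sum_{j\text{ with target }(b,s')}w(s,j)\,z^*_{i(b)}(s').$$

At the root, $z=z_C^*$. Elsewhere, splitting at the first departure from the copy gives

$$z(\beta b s)=z^*_{i(b)}(s)+\sum_{\tau}z_{i(b)}^\tau(s)\;z\big(\beta\,\omega_b(\tau)\big).\tag{3}$$

To evaluate (2), apply (3) to all states of each copy along the current sequence of boxes, and to the successors of $x$. This takes polynomially many arithmetic operations.

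### 5.3 Finding the gain

The numbers above can be doubly exponentially small or large, so we use floating point with long exponents. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $0<\delta\le\frac14$. Consider a sequence of $N$ operations on nonnegative numbers. Each is a sum, a product, a quotient with positive denominator, or a map $y\mapsto1/(1-y)$ whose exact argument is at most $1-\delta$. Multiply each input and each result by a factor in $[e^{-\theta},e^{\theta}]$, where $(3/\delta)^N\theta\le\delta/2$. Then the logarithm of every nonzero value changes by at most $(3/\delta)^N\theta$.*

*If the logarithms of the nonzero inputs are at most $B$ in absolute value, a floating-point run of this precision takes time polynomial in $N$, $\log(1/\theta)$ and $\log(2+B)$.*

Let $N$ be the number of operations in the elimination. Set $\delta=\epsilon/14$ and $\theta=(\delta/2)(\delta/3)^N$.

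> **Algorithm 1.** Solving a hierarchical average-reward LMDP.
>
> 1. Set $\mathrm{lo}\leftarrow-R-1$ and $\mathrm{hi}\leftarrow R+4k$.
> 2. Set $\hat\rho\leftarrow(\mathrm{lo}+\mathrm{hi})/2$.
> 3. Run the elimination with precision $\theta$. Stop if a computed pivot exceeds $1-2\delta$.
> 4. If it stopped, set $\mathrm{lo}\leftarrow\hat\rho$ and go to line 2.
> 5. If all computed pivots are below $1-6\delta$, set $\mathrm{hi}\leftarrow\hat\rho$ and go to line 2.
> 6. Return $\hat\rho$ and a state $s^*$ with the largest computed pivot.

*Proof of Theorem 1(a).* As long as all earlier exact pivots are at most $1-\delta$, Lemma 4 shows that the next pivot is computed within a factor $e^{\pm\delta/2}$. If the computed value is at most $1-2\delta$, the exact value is again at most $1-\delta$. By induction, every pivot examined on line 3 has this accuracy. Hence:

- If lo is updated, then $f(\hat\rho)>1-3\delta$.
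- If hi is updated, then $f(\hat\rho)<1-5\delta$.
- On line 6, $f(\hat\rho)\le1-\delta$ and $f_{s^*}(\hat\rho)\ge1-7\delta\ge e^{-\epsilon}$.

Initially $f(\mathrm{lo})\ge1$, by Lemma 2 and $\rho\ge-R$. At the initial hi, the row sums of $W$ are at most $\frac14$, so $f(\mathrm{hi})\le\frac13<1-5\delta$. Thus $f(\mathrm{lo})>1-3\delta$ and $f(\mathrm{hi})<1-5\delta$ throughout.

Moving $\hat\rho$ from hi to lo multiplies all inputs by $e^{\mathrm{hi}-\mathrm{lo}}$. If $\mathrm{hi}-\mathrm{lo}\le\theta$, Lemma 4 would give $f(\mathrm{lo})\le(1-5\delta)e^{\delta/2}\le1-4\delta$, a contradiction. The algorithm therefore returns within $O(\log((R+k)/\theta))$ iterations, each of polynomial cost.

Lemmas 2 and 3 give $\hat\rho-2\epsilon\le\rho\le\hat\rho$. By Lemma 4, rerunning the elimination at higher precision and continuing with (3) evaluates (2) to any polynomial number of significant bits. Rounding down and renormalizing gives a rational action $q\le e^\epsilon\pi(\cdot\mid x)$. States outside the domain of (2) are never visited and may be given any action. The resulting policy is $2\epsilon$-optimal, and we rescale $\epsilon$.

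For $\eta=\infty$, add the cost $\frac1{\eta'}\sum_jq_j\log q_j$ with $\eta'=k/\epsilon$. By (P1) this changes every gain by at most $\epsilon$, and the running time above is polynomial in $\log\eta'$. The case $\eta=0$ is treated in Appendix B. ∎

The same speedup holds when the model must be learned.

**Corollary 5.** *Consider a hierarchical LMDP with known targets and known $\eta\in(0,\infty)$. Suppose that its state rewards are random in $[0,1]$ with unknown means, and that its passive probabilities are unknown but at least $p$. Draw*

$$O\Big(\big(\epsilon^{-2}+p^{-1}\min\{1,\eta\epsilon\}^{-2}\big)\log(|\mathcal H|/\zeta)\Big)$$

*independent rewards and passive transitions for each label. With probability at least $1-\zeta$, these yield an $\epsilon$-optimal policy in time polynomial in $|\mathcal H|$ and the number of samples.*

*Proof.* By the Hoeffding and Chernoff bounds, all empirical rewards have error at most $\epsilon/8$, and all empirical log-probabilities have error at most $\eta\epsilon/8$. The one-step reward of every action then changes by at most $\epsilon/4$. By (P1), an $\epsilon/2$-optimal policy of the empirical model is $\epsilon$-optimal. ∎

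## 6 A Characterization of LMDPs

A *gadget* is a function built from variables by applying operators of $\mathcal F$ and adding rational constants. It is the optimal value of a finite decision tree, as a function of the values at the leaves. Like an operator, a gadget is convex and monotone, and adding $t$ to all inputs adds $t$ to its value. A partial derivative, when it exists, is the probability that optimal behavior ends at the corresponding input.

**Definition 2.** A *valve* is a gadget $G(u,\sigma)$, with $u\in\mathbb R$ and $\sigma\in\mathbb R^D$, together with two settings $\sigma^0,\sigma^1\in\mathbb R^D$ such that

$$G(0,\sigma^0)=G(0,\sigma^1)\qquad\text{and}\qquad\partial_uG(0,\sigma^0)<\partial_uG(0,\sigma^1).$$

Both derivatives are required to exist.

Switching the setting of a valve changes the probability of reaching $u$ but leaves the value unchanged. Earlier decisions therefore have no reason to compensate for the switch.

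*Example 1.* Two LMDP states with $\eta=1$ and $\eta=2$ give the gadget

$$G(u,\sigma_1,\sigma_2)=\log\Big(\sqrt{e^{2u}+e^{2\sigma_1}}+e^{\sigma_2}\Big).$$

The settings $(e^{2\sigma_1},e^{\sigma_2})=(8,1)$ and $(3,2)$ both have value $\log4$ at $u=0$. Their derivatives are $\frac1{12}$ and $\frac18$.

**Theorem 6.** *A family of control models has no valve if and only if it is linearly solvable.*

We first find a gadget that randomizes between two inputs.

**Lemma 7.** *Unless $\mathcal F$ is linearly solvable with $\eta=\infty$, there are a gadget $M(u,t)=u+\psi(t-u)$, a bounded open interval $I$ and a rational $\nu>0$ such that all slopes of $\psi$ on $I$ lie in $[\nu,1-\nu]$.*

*Proof.* An operator is the supremum of its tangent planes at points of differentiability. If all its gradients are unit vectors, it therefore has the form $\max_{j\in J}(v_j+a_j)$. So by hypothesis some operator $\Phi$ is differentiable at a point where $\partial_j\Phi\in(0,1)$. By upper semicontinuity, the $j$-th coordinates of all subgradients near this point lie in some interval $[\nu,1-\nu]$. Choose a rational vector $a$ near the point, and set $M(u,t)=\Phi(a+u\mathbf 1+(t-u)e_j)$. Then $\psi(t)=\Phi(a+te_j)$ has the required slopes near $0$. ∎

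*Proof of Theorem 6.* Suppose $\mathcal F$ is linearly solvable. Then every gadget has one of the forms in Definition 1. If $\eta<\infty$, we have $\partial_uG=\lambda e^{\eta(u-G)}$ for a constant $\lambda\ge0$. If $\eta=\infty$, write $G=\max\{u+a,h(\sigma)\}$, allowing either term to be $-\infty$. Where the derivative exists, it is 1 if $G=u+a$ and 0 otherwise. In all cases $u$ and $G$ determine the derivative, so there is no valve.

Conversely, suppose that $\mathcal F$ has no valve and is not linearly solvable with $\eta=\infty$. Take $M$, $\psi$ and $I$ from Lemma 7.

*Step 1: finding $\eta$.* The map $\psi$ is an increasing homeomorphism from $I$ onto an open interval $I'$. For $d\in I'$, let

$$\lambda(d)=1-\psi'_+\big(\psi^{-1}(d)\big),$$

where $\psi'_+$ is the right derivative. The function $\lambda$ is positive, nonincreasing and right-continuous. For any $u$, the choice $t=u+\psi^{-1}(d)$ gives

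$$M(u,t)=u+d,\qquad\partial_uM(u,t)=\lambda(d).\tag{4}$$

The second equation holds whenever $\lambda$ is continuous at $d$, hence for all but countably many $d$.

Consider the gadget $M(M(u,t_1),t_2)$ at $u=0$. For continuity points $d_1,d_2$, equation (4) provides a setting with value $d_1+d_2$ and derivative $\lambda(d_1)\lambda(d_2)$. Since there is no valve,

$$\lambda(d_1)\lambda(d_2)=\lambda\Big(\frac{d_1+d_2}2\Big)^2\tag{5}$$

whenever all three arguments are continuity points. For arbitrary $d_1,d_2\in I'$, shift both by $h\downarrow0$, avoiding countably many values of $h$. Right-continuity then gives (5) everywhere.

Thus $\log\lambda$ is monotone and satisfies Jensen's equation, so it is affine. That is, $\lambda(d)=\lambda_0e^{-\eta d}$ with $\lambda_0>0$ and $0\le\eta<\infty$. In particular, (4) holds for all $d\in I'$.

*Step 2: every operator has this $\eta$.* Fix an operator $\Phi$ of $\mathcal F$ and a coordinate $j$, and put $\alpha(v)=\Phi(v)-v_j$. Consider the gadget $M(\Phi(u,\sigma),t)$, where $u$ occupies coordinate $j$ and $\sigma$ the others.

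Let $\Phi$ be differentiable at $v$, and take $\sigma=(v_l-v_j)_{l\ne j}$. At $u=0$, the inner operator has value $\alpha(v)$ and derivative $\partial_j\Phi(v)$. By (4), for each $y\in\alpha(v)+I'$ we can choose $t$ so that the gadget has value $y$ and derivative

$$\lambda_0e^{-\eta y}\cdot\partial_j\Phi(v)\,e^{\eta\alpha(v)} .$$

Since there is no valve, the quantity $\partial_j\Phi(v)e^{\eta\alpha(v)}$ agrees at two such points whenever their intervals $\alpha(v)+I'$ overlap. Points of differentiability are dense and $\alpha$ is Lipschitz, so any two are joined by a finite chain of overlaps. Hence this quantity is a constant $p_j\ge0$.

If $\eta=0$, the Lipschitz function $\Phi(v)-p\cdot v$ has zero gradient almost everywhere, so it is constant. If $\eta>0$, the same argument applies to the locally Lipschitz function

$$e^{\eta\Phi(v)}-\sum_jp_je^{\eta v_j}.$$

Replacing $v$ by $v+t\mathbf 1$ multiplies this constant function by $e^{\eta t}$, so it is zero. In both cases $\Phi$ has the form required by Definition 1. ∎

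## 7 Hardness

Fix a family $\mathcal F$ that is not linearly solvable. It has a valve $G$ by Theorem 6, and a gadget $M$ as in Lemma 7. Constants in this section may depend on $\mathcal F$. A real number is *efficient* if it can be computed to $b$ bits in time polynomial in $b$. Gadgets can be evaluated to any accuracy in polynomial time, by Assumption 1 and the Lipschitz property.

We reduce from counting the satisfying assignments of a CNF formula, which is #P-complete [27]. The agent descends through the hierarchy, and the boxes that it enters spell an assignment. It then passes through a chain of valves toward a small prize. Each violated clause switches some of the valves, which makes the prize much less likely to be reached.

### 7.1 Calibrating the gadgets

The operators need not be smooth, and the settings of a valve need not be computable. Two lemmas deal with this.

**Lemma 8.** *There are efficient $\sigma^0,\sigma^1,\gamma$ and rationals $\delta_0>0$ and $0<\mu_0<\mu_1<1$ such that the functions $g_b(u)=G(u,\sigma^b)-\gamma$ satisfy*

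$$0\le g_0(u)\le\mu_0u\qquad\text{and}\qquad\mu_1u\le g_1(u)\le u\qquad\text{for }0\le u\le\delta_0.$$

*Proof.* Start with the settings of the valve, and choose rationals $\mu_0<\mu_1$ strictly between its two derivatives. For a small rational $\delta_0$,

$$G(\delta_0,\sigma^0)-G(0,\sigma^0)<\mu_0\delta_0,\qquad G(0,\sigma^1)-G(-\delta_0,\sigma^1)>\mu_1\delta_0.\tag{6}$$

Both inequalities survive small changes of the settings. Choose nearby rational vectors $\tilde\sigma^0\le\sigma^0$ and $\tilde\sigma^1\ge\sigma^1$, and let $\gamma=G(0,\tilde\sigma^1)\ge G(0,\tilde\sigma^0)$.

By (6) and convexity, the function

$$t\mapsto G(0,\tilde\sigma^0+t\mathbf 1)=t+G(-t,\tilde\sigma^0)$$

has slopes in $[1-\mu_0,1]$ for $t\ge0$. It therefore equals $\gamma$ at a unique $t_0\ge0$, which is efficient by bisection. Moreover, $t_0$ tends to $0$ as the rational approximations improve.

Take $\tilde\sigma^0+t_0\mathbf 1$ and $\tilde\sigma^1$ as the new settings. They satisfy (6), and $g_0(0)=g_1(0)=0$. The bounds involving $\mu_0$ and $\mu_1$ follow from (6) by convexity. The other two follow from monotonicity and the Lipschitz property. ∎

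**Lemma 9.** *Given $\xi\in(0,1)$, one can find rationals $t^*$ and $h>0$, in time polynomial in $\log(1/\xi)$, such that $[t^*-h,t^*+h]\subset I$ and all chord slopes of $\psi$ on this interval differ by at most $\xi$.*

*Proof.* Call the supremum of the differences between chord slopes on an interval its *oscillation*. Start with a closed rational subinterval of $I$. Its oscillation is at most 1.

Divide the current interval into five equal pieces, with chord slopes $m_1\le\dots\le m_5$. By convexity, the second piece has oscillation at most $m_3-m_1$, and the fourth at most $m_5-m_3$. These two bounds sum to at most the current oscillation $o$. Compute each to within $\xi/8$ and keep the piece with the smaller computed bound. Its oscillation is at most $o/2+\xi/4$. After $\lceil\log_2(2/\xi)\rceil$ rounds the oscillation is at most $\xi$. Each round divides the length by 5, so all numbers have $O(\log(2/\xi))$ bits. ∎

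### 7.2 The reduction

Let $\varphi$ be a CNF formula with $n$ variables and $m$ clauses. Choose $K=O(n)$ with $(\mu_0/\mu_1)^K\le\nu^n/8$. Apply Lemma 9 with $\xi=\nu2^{-n}/(16n)$, and set

$$u_0=\min\{h,\delta_0,1\},\qquad M^*(u,t)=M(u,t+t^*)-\psi(t^*).$$

For now we allow real rewards. The hierarchy has subtasks $\mathcal L_0,\dots,\mathcal L_n$ and a root. Each $\mathcal L_i$ has a start state and the same set of exits: an exit $\mathrm{end}$, and exits $(c,l)$, where $c$ is a clause or the symbol $\top$, and $1\le l\le D$.

- **The subtask $\mathcal L_0$** is a chain of $Km$ copies of the decision tree for $G-\gamma$, with $K$ copies for each clause. The input $u$ of each copy leads to the next copy, and that of the last copy leads to $\mathrm{end}$. The input $\sigma_l$ of a copy for clause $c$ leads to the exit $(c,l)$. We insert deterministic moves with reward 0 so that all paths through $\mathcal L_0$ have equal length.
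- **The subtask $\mathcal L_i$**, for $1\le i\le n$, has two boxes $b_0,b_1$ containing $\mathcal L_{i-1}$. Its start state implements $M^*$, with $u$ leading to the start of $b_0$ and $t$ to the start of $b_1$. For each exit there is a *relay* state that moves to that exit with reward 0. Box $b_e$ wires $(c,l)$ to the relay of $(\top,l)$ if giving variable $i$ the value $e$ satisfies clause $c$. Every other exit is wired to its own relay.
- **The root** moves from $x_0$, with reward 0, to the start of a box containing $\mathcal L_n$. Each exit of this box is wired to a state that pays a reward and returns to $x_0$. The reward is $u_0$ for $\mathrm{end}$, $\sigma^1_l$ for $(\top,l)$, and $\sigma^0_l$ for $(c,l)$ when $c$ is a clause.

This hierarchy has polynomially many states, bounded rewards, and $2^n\mathrm{poly}(n,m)$ flat states. Every path returns to $x_0$ after the same number $H=\mathrm{poly}(n,m)$ of steps. Hence $\rho=V/H$, where $V$ is the optimal total reward of one round, which is given by backward induction.

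The copies of $\mathcal L_0$ correspond to assignments $a\in\{0,1\}^n$. Let $y(a)$ be the optimal reward from the start of copy $a$ to the end of the round. Let $y$ be the result of applying $g_1$ to $u_0$ a total of $Km$ times, so that $y\ge\mu_1^{Km}u_0$.

**Lemma 10.** *We have $0\le y(a)\le u_0$ for all $a$. If $a$ satisfies $\varphi$, then $y(a)=y$. Otherwise $y(a)\le\nu^ny/8$.*

*Proof.* An agent that leaves copy $a$ through $(c,l)$ is redirected to $(\top,l)$ exactly when some variable of $a$ satisfies $c$. This exit therefore has value $\sigma^1_l$ if $a$ satisfies $c$, and $\sigma_l^0$ otherwise. Thus $y(a)$ is obtained from $u_0$ by composing $Km$ maps, using $g_1$ for satisfied clauses and $g_0$ for violated ones. By Lemma 8, all intermediate values lie in $[0,u_0]$. This proves the first two claims.

On this interval $g_0\le(\mu_0/\mu_1)g_1$. Also $g_1(\alpha u)\le\alpha g_1(u)$ for $\alpha\in[0,1]$, since $g_1$ is convex and vanishes at 0. By induction along the chain, a composition with $\ell$ occurrences of $g_0$ has value at most $(\mu_0/\mu_1)^\ell y$. A violated clause gives $\ell\ge K$. ∎

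Let $p\in[\nu,1-\nu]$ be the chord slope of $\psi$ over $[t^*-h,t^*+h]$, and let $|a|$ be the number of ones in $a$.

**Lemma 11.** *We have $V=\sum_aQ(a)y(a)$ for a probability distribution $Q$ that satisfies*

$$Q(a)\ge\nu^n,\qquad\left|\frac{Q(a)}{p^{|a|}(1-p)^{n-|a|}}-1\right|\le\frac{2^{-n}}8 .$$

*Proof.* For $u,t\in[0,u_0]$,

$$M^*(u,t)=u+\psi(t^*+t-u)-\psi(t^*)=(1-p')u+p't,$$

where $p'\in[\nu,1-\nu]$ is a chord slope with $|p'-p|\le\xi$. If $u=t$, take $p'=p$. The result again lies in $[0,u_0]$, so this identity applies at all $n$ levels. Expanding it writes each $Q(a)$ as a product of $n$ factors. Each factor is at least $\nu$, and is within relative error $\xi/\nu$ of $p$ or $1-p$, according to the corresponding bit of $a$. The product has relative error at most $2n\xi/\nu=2^{-n}/8$. ∎

*Proof of Theorem 1(b).* For each variable of the formula, add a new variable and two clauses that force it to be the negation of the first. This preserves the number $\#\varphi$ of satisfying assignments, and each of them now has exactly $n/2$ ones. Build the hierarchy above, and put $\Lambda=y\,(p(1-p))^{n/2}\ge\nu^ny$. Lemmas 10 and 11 give

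$$\Big|\frac{H\rho}{\Lambda}-\#\varphi\Big|\ \le\ \#\varphi\cdot\frac{2^{-n}}8+\frac18\ \le\ \frac14 .$$

The number $\Lambda$ is at least $\Lambda_0=\nu^n\mu_1^{Km}u_0=2^{-\mathrm{poly}(n,m)}$, and it can be computed to any polynomial number of bits in polynomial time. Let $\epsilon=\Lambda_0/(32H)$, and round all rewards to rationals with error at most $\epsilon$. By (P1), an $\epsilon$-approximation of the gain of the rounded hierarchy determines $H\rho/\Lambda$ to within $\frac1{16}$. It therefore determines $\#\varphi$.

Appendix C reduces this computation to that of a near-optimal action at the initial state. ∎

The construction does not depend on transitions sharing a target, or on rewards being attached to transitions. Inserting a deterministic state on each transition removes both features and halves the gain. Since the instances consist of independent rounds, the hardness also applies to episodic tasks.

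### 7.3 Comparison with flat planning

SETH states that for every $\kappa>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\kappa)n})$ [10].

**Corollary 12.** *Assume SETH. Let $\mathcal F$ satisfy Assumption 1 and not be linearly solvable, and let $\kappa>0$.*

*(i) No algorithm computes $\rho$ to within $\epsilon$ in time $|\mathcal X|^{1-\kappa}\,\mathrm{poly}(|\mathcal H|,\log(1/\epsilon))$.*

*(ii) No algorithm does so in time $|\mathcal H|^{2-\kappa}\,\mathrm{poly}(\log(1/\epsilon))$, even for two-level hierarchies with a single equivalence class of subtasks.*

*Proof.* Apply the construction to a $k$-CNF formula, without adding variables. By Lemmas 10 and 11, $V\ge\nu^ny$ if the formula is satisfiable, and $V\le\nu^ny/8$ otherwise. Accuracy $\epsilon=2^{-\mathrm{poly}(n)}$ separates the two cases, and $|\mathcal X|=2^n\mathrm{poly}(n)$. This proves (i).

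For (ii), write out the upper half of the levels explicitly in the root. Write out the lower half, together with $\mathcal L_0$, as one subtask. The flat problem is unchanged, and the description has size $2^{n/2}\mathrm{poly}(n)$. ∎

Part (ii) concerns the two-level structure used in [12]. For an LMDP of the same layered shape, one backward pass over the base LMDPs and one over the root suffice. The number of operations is then linear in $|\mathcal H|$ up to polylogarithmic factors.

## 8 Conclusion

We have classified convex control costs by the complexity of hierarchical average-reward planning. For LMDPs and their two limits, the savings of the decomposition persist at every depth and can be exponential. Every other family contains a valve, and a valve suffices to make planning #P-hard. The restriction to LMDPs in compositional hierarchical RL is therefore necessary for a general polynomial-time guarantee.

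The lower bounds use exponentially small $\epsilon$ and a growing number of exits. They leave open which other families admit algorithms that are polynomial in $1/\epsilon$, and which become tractable when the number of exits is fixed.

## Appendix A. Proof of Lemma 4

Zero values are computed exactly. For a nonzero value, measure the error as the absolute change of its logarithm. Before rounding, a sum has error at most the larger error of its arguments. A product or quotient has error at most twice that.

The derivative of $\log\frac1{1-y}$ with respect to $\log y$ is $y/(1-y)$. If the exact argument is at most $1-\delta$ and has error at most $\delta/2$, the perturbed argument is at most $(1-\delta)e^{\delta/2}\le1-\delta/2$. This operation therefore multiplies the error by at most $2/\delta$.

Let $E_t$ be the largest error after $t$ operations. Then $E_0\le\theta$, and $E_{t+1}\le(2/\delta)E_t+\theta$ as long as $E_t\le\delta/2$. By induction, $E_t\le(3/\delta)^t\theta$ for all $t\le N$.

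Each operation at most doubles the largest absolute logarithm and adds $O(\log(1/\delta))$. Exponents of $O(N+\log(2+B)+\log(1/\delta))$ bits and mantissas of $O(\log(1/\theta))$ bits therefore suffice. Each rounded operation takes polynomial time, since a summand below the working precision can be dropped. ∎

## Appendix B. Theorem 1(a) for $\eta=0$

There is only one policy. Let $P$ be the flat transition matrix and $\bar r$ the expected one-step reward, rescaled affinely into $[\frac13,\frac23]$. Let $X=2^{\mathrm{poly}(|\mathcal H|)}$ bound the number of flat states, and let $p$ be a rational lower bound on the positive transition probabilities.

*Reduction to discounting.* Let $\bar\rho(x)$ be the gain from $x$, so that $P\bar\rho=\bar\rho$. Choose one state in each recurrent class. Let $h(x)$ be the expected sum of $\bar r-\bar\rho$ before the chain started at $x$ first visits a chosen state. From any state, such a visit occurs within $X$ steps with probability at least $p^X$. Hence $\|h\|_\infty\le Xp^{-X}$.

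We have $\bar r-\bar\rho=(I-P)h$. Away from the chosen states this follows by conditioning on the first step. At a chosen state it holds because $\bar r-\bar\rho$ has expected sum zero over a return cycle. For $\kappa\in(0,1)$, the vector $v_\kappa=\kappa\sum_{t\ge0}(1-\kappa)^tP^t\bar r$ therefore satisfies

$$\|v_\kappa-\bar\rho\|_\infty=\kappa\,\Big\|h-\kappa\sum_{t\ge1}(1-\kappa)^{t-1}P^th\Big\|_\infty\le2\kappa Xp^{-X}.$$

Choose $\kappa\le\frac12$ to be a power of two that makes this at most $\epsilon$. Its exponent can be taken to have polynomially many bits.

*Computing $v_\kappa(x_0)$.* Give every subtask two new exits, *win* and *lose*. In the initialization of $A_i$, each box passes them to the exits of the same name. At state $s$, give these exits weights $\kappa\bar r(s)$ and $\kappa(1-\bar r(s))$. Give each original transition its probability times $1-\kappa$. Then $v_\kappa(x_0)=z_C^{\mathrm{win}}(x_0)$.

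The weights now define a Markov chain that leaves every copy almost surely. When $s$ is processed in (1), the entries $A_i(s,y)$ over exits and unprocessed states $y$, including $s$, therefore sum to 1. As in [8], we compute $1-f_s$ as the sum of these entries other than $A_i(s,s)$. This sum is at least $\kappa$.

The elimination now uses only sums, products and quotients. Its inputs can be computed to any polynomial number of significant bits, and their logarithms are bounded by $2^{\mathrm{poly}(|\mathcal H|,\log(1/\epsilon))}$. Lemma 4 with $\delta=\frac14$ gives $v_\kappa(x_0)$ to within $\epsilon$ in polynomial time. Rescaling $\epsilon$ completes the proof. ∎

## Appendix C. Hardness of choosing an action

Let $V$ be the optimal total reward of one round in the rounded instance of Section 7. It lies in a known bounded interval. We show how to compute $V$ to any polynomial number of bits from near-optimal actions.

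*A curved direction.* Since $\mathcal F$ is not linearly solvable, one of its operators $\Phi$ is not affine. A Lipschitz function that is affine in each coordinate separately is affine. By continuity, there are therefore a rational vector $a$ and a coordinate $j$ such that the convex function $\chi(t)=\Phi(a+te_j)$ is not affine.

Let $\Delta_h(t)=\chi(t+h)-2\chi(t)+\chi(t-h)$, and fix rationals $t_0,h_0$ with $\Delta_{h_0}(t_0)>0$. We have

$$\Delta_{2h}(t)=\Delta_h(t-h)+2\Delta_h(t)+\Delta_h(t+h).$$

One of the three second differences on the right is at least a quarter of the left side, and approximate evaluation finds one that is at least an eighth. After $\ell$ rounds, in time polynomial in $\ell$, we obtain $h=2^{-\ell}h_0$ and a rational $t$ with $|t-t_0|\le h_0$ and

$$\Delta:=\Delta_h(t)\ge8^{-\ell}\Delta_{h_0}(t_0).$$

Let $p_-$ and $p_+$ be the chord slopes of $\chi$ on $[t-h,t]$ and $[t,t+h]$. Then $p_+-p_-=\Delta/h$.

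*A comparison test.* For a rational $b$, add a new initial state with operator $\Phi$ and rewards $a+be_j$. Transition $j$ leads to one round of the hard instance. The other transitions lead to a path of $H$ deterministic moves with reward 0. All paths then return to the new initial state. The optimal gain is $\chi(V+b)/(H+1)$.

Let $q$ be the initial action of an $\epsilon$-optimal stationary policy, where $(H+1)\epsilon\le\Delta/4$. After transition $j$ the policy earns at most $V$ in the round, so

$$q\cdot\big(a+(V+b)e_j\big)-c(q)\ \ge\ \chi(V+b)-\Delta/4 .$$

Also $\chi(t)\ge q\cdot(a+te_j)-c(q)$. Subtracting gives

$$q_j\,(V+b-t)\ \ge\ \chi(V+b)-\chi(t)-\Delta/4 .$$

By convexity, $V+b\ge t+h$ implies $q_j\ge p_+-\Delta/(4h)$, and $V+b\le t-h$ implies $q_j\le p_-+\Delta/(4h)$.

Take also $\epsilon\le\Delta/(16h)$, and compute $(p_-+p_+)/2$ to this accuracy. Comparing it with the returned approximation of $q_j$ certifies either $V<t-b+h$ or $V>t-b-h$. Bisection on $b$ then locates $V$ to within $O(h)$ using $O(\ell)$ queries. Each query has polynomial size and bounded rewards. For a large enough polynomial $\ell$, this determines $\#\varphi$ as in Section 7. ∎
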